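# A Gauss–Markov Theorem for Two-Stage Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage least-squares (2SLS) estimator can be improved uniformly in bias, and it can be improved uniformly in mean squared error. I show that for a single coefficient it cannot be improved in both. In the linear instrumental variables model with Normal noise, $m$ endogenous regressors and at least $m+2$ instruments, any estimator of a linear combination of the coefficients whose absolute bias and mean squared error never exceed those of 2SLS equals 2SLS. Neither linearity nor invariance is assumed. With one regressor, control-function estimators with moderate first-stage James–Stein shrinkage have the same optimality property whenever their variance is finite. For the coefficient vector, the result fails as soon as $m\ge2$. I construct an estimator that, with unknown error covariance, dominates 2SLS both in the norm of the bias and in the covariance matrix.

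## Introduction

Among unbiased estimators in the Normal linear model, least squares has the smallest variance. This justification is not available for instrumental variables, since unbiased estimators do not exist without restrictions on the first stage (Hirano and Porter, 2015; Andrews and Armstrong, 2017). Exact comparisons have instead gone against 2SLS. With one endogenous regressor, Spiess (2017) reduces its bias uniformly by first-stage shrinkage. Andrews and Mikusheva (2026) reduce its mean squared error uniformly when the error covariance is known. I ask whether one estimator can do both, and obtain three results.

First, for any single linear combination of the coefficients, every other estimator that is nowhere more biased than 2SLS has strictly larger mean squared error somewhere (Theorem 1). This holds for any number of regressors and instruments at which 2SLS has finite variance, whether or not the error covariance is known. To my knowledge, it is the first finite-sample optimality property of 2SLS that does not restrict the form of its competitors. In particular, the estimators of Andrews and Mikusheva must increase bias somewhere in the homoscedastic model.

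Second, the shrinkage estimators of Spiess are optimal in the same sense, provided their variance is finite and they do not over-correct (Theorem 2). First-stage shrinkage thus moves along the exact bias–variance frontier, starting from 2SLS.

Third, with two or more endogenous regressors, the vector of 2SLS estimates can be improved in bias and variance at once, although none of its coordinates can (Theorem 3). This resembles the phenomenon of James and Stein (1961), but the critical dimension is two.

Earlier comparisons of bias and precision, such as Nagar (1959) and Harding, Hausman and Palmer (2016), work within parametric families of estimators. Hansen (2017) lowers asymptotic risk with three or more regressors by accepting bias towards OLS. Chamberlain (2007) justifies LIML under a different loss. My lower bounds differentiate the bias constraint, as in the information-inequality method of Hodges and Lehmann (1951). My dominating estimator borrows from Andrews and Mikusheva the idea of changing 2SLS only where the first stage nearly fails. Doing so while also lowering bias requires a second regressor.

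Section 1 gives the model and a linearization lemma. Sections 2, 3 and 4 prove the three theorems.

## 1 Canonical Instrumental Variables Setup

Consider $n$ independent observations from
$$
Y_i=\alpha+X_i'\beta+W_i'\gamma+U_i,\qquad X_i=\alpha_X+\pi'Z_i+\gamma_X'W_i+V_i,
$$
with $X_i\in\mathbb R^m$, $Z_i\in\mathbb R^\ell$, $W_i\in\mathbb R^k$, and homoscedastic, non-degenerate Normal noise. I condition throughout on instruments and controls, which together with the constant have full rank. Put
$$
\Sigma=\operatorname{Var}(V_i),\quad \eta=\Sigma^{-1}\operatorname{Cov}(V_i,U_i),\quad \sigma^2=\operatorname{Var}(U_i\mid V_i),\quad s=n-1-k-\ell .
$$
As in Spiess (2017), partial out the controls and rotate the data into $\ell$ instrument rows and $s$ residual rows. Writing $X=(X_z',X_r')'$ and $Y=(Y_z',Y_r')'$ for the result,
$$
X\sim\mathcal N(\bar\mu,\ I_{\ell+s}\otimes\Sigma),\qquad
Y\mid X\sim\mathcal N\big(X\beta+(X-\bar\mu)\eta,\ \sigma^2I_{\ell+s}\big),\qquad
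\bar\mu=\begin{pmatrix}\mu\\0\end{pmatrix}. \tag{1}
$$
The parameter $\theta=(\beta,\eta,\mu,\Sigma,\sigma)$, with $\mu\in\mathbb R^{\ell\times m}$, is unrestricted. The regressors are exogenous when $\eta=0$. The reduced-form error covariance is determined by $(\beta+\eta,\Sigma,\sigma)$.

With $S=X_z'X_z$, the 2SLS estimator is $\hat\beta^{\rm 2SLS}=S^{-1}X_z'Y_z$. I assume
$$
\nu=\ell-m-1\ge1,
$$
which is the condition for its variance to be finite (Kinal, 1980). Norms and inner products are Euclidean or Frobenius. Estimators that agree almost everywhere are identified.

Call an estimator $\delta_0$ of $c'\beta$ **unimprovable** if the only estimator $\delta$ with
$$
|\operatorname{Bias}_\theta(\delta)|\le|\operatorname{Bias}_\theta(\delta_0)|\quad\text{and}\quad \operatorname{MSE}_\theta(\delta)\le\operatorname{MSE}_\theta(\delta_0)\qquad\text{for all }\theta
$$
is $\delta=\delta_0$. This also rules out any competitor with weakly smaller bias and weakly smaller variance. The property carries over to every larger model, for example one with non-Normal or heteroscedastic noise.

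Letting $\delta$ use the $1+k$ rows omitted from (1) does not affect the unimprovability results. These rows are independent of (1), with unrestricted means and the reduced-form covariance $\Omega$. The proofs use only parameter values with $\Omega\preceq\Omega_0$ for a fixed $\Omega_0$. Drawing the means from $\mathcal N(0,\Omega_0-\Omega)$ turns the rows into pure noise. Averaging over this noise preserves both inequalities, and strictly lowers the mean squared error unless $\delta$ ignores the rows.

For $\Sigma=I$, let $B=B(\mu)=\mathrm E[S^{-1}]$, the mean of an inverse non-central Wishart matrix (see Hillier and Kan, 2022). Differentiation gives $\sum_a\partial(X_zS^{-1})_{aj}/\partial (X_z)_{ai}=\nu(S^{-1})_{ij}$, and each derivative is bounded by a multiple of the integrable variable $\|S^{-1}\|$. Stein's (1981) lemma therefore yields
$$
\mu'\mathrm E[X_zS^{-1}]=I-\nu B,\qquad \operatorname{Bias}_\theta(\hat\beta^{\rm 2SLS})=\nu B\eta. \tag{2}
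$$

A bar over an expectation, bias or mean squared error denotes its average over the rotations $\mu\mapsto g\mu$, with $g$ uniform on $O(\ell)$. For fixed $\Sigma$, I write $\mathrm E_\mu$ for expectation at $\beta=\eta=0$, $\sigma=1$, where $Y$ is standard Normal and independent of $X$. For an estimator $\delta$, define
$$
a(x)=\begin{pmatrix}a_z(x)\\a_r(x)\end{pmatrix}=\int g'\,\mathrm E[\delta(gx,\epsilon)\,\epsilon]\,dg,\qquad \epsilon\sim\mathcal N(0,I_{\ell+s}),
$$
where $g$ is uniform on the block-diagonal group $O(\ell)\times O(s)$. Then $a(gx)=ga(x)$.

**Lemma 1 (Linearization at exogeneity).** *Suppose $\bar{\mathrm E}_\mu\delta^2<\infty$ for some $\mu$. Then $\mathrm E_0\delta^2<\infty$, and:*

1. *For every $\mu$, the gradient of $\bar{\mathrm E}_\theta\delta$ in $\eta$, along $\beta=-\eta$ and at $\eta=0$, is $-\mu'\mathrm E_\mu[a_z(X)]$.*
2. *Whenever $\bar{\mathrm E}_\mu\delta^2<\infty$, the gradient of $\bar{\mathrm E}_\theta\delta$ in $\beta$ at $\beta=\eta=0$ is $\mathrm E_\mu[X'a(X)]$, and*
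$$
\bar{\mathrm E}_\mu\delta^2=\mathrm E_\mu\|a(X)\|^2+\bar{\mathrm E}_\mu\big(\delta-a(X)'Y\big)^2. \tag{3}
$$

*Proof.* By Jensen's inequality, the rotation-averaged likelihood ratio of $\mu$ to $0$ is bounded below by a positive constant. Hence $\mathrm E_0\delta^2<\infty$.

The scores in the two directions are $-\mu'Y_z$ and $X'Y$. Cauchy–Schwarz justifies differentiating under the integral, using $\mathrm E_0\delta^2<\infty$ in the first case and $\bar{\mathrm E}_\mu\delta^2<\infty$ in the second. Averaging over rotations gives the stated gradients.

The map $\delta\mapsto a(X)'Y$ is the product of two commuting orthogonal projections in the $L^2$ space of $\bar{\mathrm E}_\mu$: onto functions linear in $Y$, and onto rotation-invariant functions. This gives (3). ∎

## 2 Optimality of Two-Stage Least Squares

**Theorem 1 (Gauss–Markov property of 2SLS).** *Let $\ell\ge m+2$ and $c\neq0$. Let $\delta\ne c'\hat\beta^{\rm 2SLS}$ be an estimator of $c'\beta$ whose absolute bias nowhere exceeds that of $c'\hat\beta^{\rm 2SLS}$. Fix any $\beta,\Sigma,\sigma$ and let $\eta=0$. Then*
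$$
\overline{\operatorname{MSE}}_\theta(\delta)>\operatorname{MSE}_\theta(c'\hat\beta^{\rm 2SLS})
$$
*for every $\mu$ if $m\ge2$, and for all sufficiently large $\|\mu\|$ if $m=1$. In particular, $c'\hat\beta^{\rm 2SLS}$ is unimprovable.*

The proof holds the reduced-form covariance fixed, so 2SLS remains unimprovable when that covariance is known.

The case $m\ge2$ needs two analytic facts about $B$. For $\lambda\in[0,\infty)^m$, let $\mu(\lambda)$ have diagonal entries $\mu_j=\sqrt{\lambda_j}$ and zeros elsewhere. By sign symmetry, $B(\mu(\lambda))$ is diagonal, with entries $b_j(\lambda)$. Since $\|S^{-1}\|$ has a moment of order greater than one, $b_j$ is an entire function of $(\mu_1,\dots,\mu_m)$. It is even in each argument, so it is an entire function of $\lambda\in\mathbb C^m$.

**Lemma 2 (Analytic structure of the bias).** *Let $m\ge2$.*

1. *For real $\lambda_2,\dots,\lambda_m\ge0$ there is a positive measure $\rho$ on $[0,1]$ of mass $1/\nu$ such that*
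$$
e^{\lambda_1/2}b_1(\lambda)=\int e^{\lambda_1t/2}\rho(dt)\quad(\lambda_1\in\mathbb C),\qquad \liminf_{h\downarrow0}\frac{\rho[0,h]}{h^{(\ell-2)/2}}>0 .
$$
2. *The set of common zeros of $b_1,\dots,b_m$ in $\mathbb C^m$ has codimension at least two.*

*Proof.* For part 1, condition on the last $m-1$ columns of $X_z$. Then $1/(S^{-1})_{11}$ is non-central $\chi^2$ with $\nu+2$ degrees of freedom and non-centrality $\lambda_1\xi$, where $\xi=1/(1+x'S_0^{-1}x)$. Here $x\sim\mathcal N(0,I_{m-1})$ is the first row of those columns, and $S_0$ is the independent cross-product matrix of their other rows. The Poisson mixture representation gives
$$
b_1(\lambda)=\frac12\,\mathrm E\int_0^1y^{\nu/2-1}e^{-\lambda_1\xi(1-y)/2}\,dy .
$$
Put $t=1-\xi(1-y)\le(1-\xi)+y$. Since $\mathrm P(1-\xi\le h)\ge \mathrm P(S_0\succeq I)\,\mathrm P(\|x\|^2\le h)$, the mass of $\{t\le2h\}$ is at least a constant times $h^{(m-1)/2+\nu/2}=h^{(\ell-2)/2}$ for small $h$.

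For part 2, write $\partial_j=\partial/\partial\lambda_j$. I claim that
$$
\lambda_i\partial_ib_j=\lambda_j\partial_jb_i,\qquad
1=\nu b_j+\lambda_j\Big(b_j+2\partial_jb_j+\sum_{i\ne j}\frac{b_j-b_i}{\lambda_j-\lambda_i}\Big). \tag{4}
$$
The matrix $\mathrm E[X_zS^{-1}]$ is the gradient in $\mu$ of $\frac12\mathrm E\log\det S$. Thus (2) reads $1-\nu b_j=\lambda_j\partial_j\mathrm E\log\det S$, which gives the first identity.

For the second, differentiating the Normal density gives
$$
\mathrm E[X_zS^{-1}]_{jj}=\mu_jb_j+\sum_i\partial B_{ij}/\partial\mu_{ji}.
$$
The term $i=j$ is $2\mu_j\partial_jb_j$. For $i\ne j$, changing $\mu_{ji}$ moves $(\mu'\mu)_{ij}$ at rate $\mu_j$. Because $B$ is an orthogonally equivariant function of $\mu'\mu$, that term is $\mu_j(b_j-b_i)/(\lambda_j-\lambda_i)$. Substituting in (2) proves (4), which extends to complex $\lambda$ by analytic continuation.

Suppose all $b_j$ vanish on an irreducible hypersurface. It is not a hyperplane $\{\lambda_i=\lambda_j\}$, because $b_j(0)=1/\nu$. So it has a smooth point $\lambda^0$ with distinct coordinates. On the hypersurface near $\lambda^0$, (4) shows that all $\lambda_j\neq0$ and that the matrix $J_{ij}=2\lambda_i\partial_ib_j$ is symmetric with unit diagonal. It has rank one, since all gradients $\nabla b_j$ are normal to the hypersurface. Hence $\epsilon_i=J_{i1}$ equals $\pm1$ and is locally constant.

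In logarithmic coordinates, the hypersurface is therefore locally a hyperplane with normal $(\epsilon_i)$. By analytic continuation,
$$
b_1(\lambda_1^0e^{t_1},\dots,\lambda_m^0e^{t_m})=0\qquad\text{for all }t\in\mathbb C^m\text{ with }\textstyle\sum_i\epsilon_it_i=0 .
$$
Choose $t_2,\dots,t_m$ so that the last $m-1$ arguments are real and positive while $\operatorname{Re}t_1\to-\infty$. By part 1, $b_1\to1/\nu$ along this sequence, a contradiction. ∎

*Proof of Theorem 1.* By a linear change of variables, take the fixed values to be $\beta=0$, $\Sigma=I$, $\sigma=1$. Work in the submodel $\beta=-\eta$, $\Sigma=I$, $\sigma=1$. There $(X_r,Y_r)$ is pure noise. Averaging it out preserves bias and can only lower the mean squared error, strictly so if that error is finite and $\delta$ depends on the noise. So assume $s=0$. Also assume that $\bar{\mathrm E}_\mu\delta^2$ is finite for some $\mu$, since otherwise there is nothing to prove.

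Write
$$
a(X)=XS^{-1}c+d(X),\qquad \Delta(\mu)=\mu'\mathrm E_\mu[d(X)].
$$
Then $\mathrm E_0\|d\|^2<\infty$ and $d(gx)=gd(x)$. By (2) and Lemma 1, the averaged bias of $\delta$ has gradient $\nu Bc-\Delta$ at $\eta=0$. This bias is bounded in absolute value by $\nu|c'B\eta|$, so
$$
|(\nu Bc-\Delta)'\eta|\le\nu|c'B\eta|\quad\text{for all }\eta .
$$
It follows that
$$
\Delta(\mu)=\chi(\mu)\,B(\mu)c\qquad\text{for a scalar }\chi(\mu)\in[0,2\nu]. \tag{5}
$$
If $d=0$, then (3) gives the strict inequality of the theorem at every $\mu$.

*The case $m=1$.* Take $c=1$, $u=\|X\|^2$ and $\lambda=\|\mu\|^2$. By equivariance, $d(X)=f(u)X$. Let
$$
L(z)=\sum_{j\ge0}\frac{(z/4)^j}{j!\,(\ell/2)_j},
$$
where $(\cdot)_j$ is the rising factorial. Then $L(\lambda u)\le e^{\sqrt{\lambda u}}$ is the rotation average of $e^{\mu'X}$. Put $F(\lambda)=\mathrm E_0[f(u)L(\lambda u)]$, which is finite and smooth by Cauchy–Schwarz because $\ell\ge3$. We have
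$$
\Delta=2\lambda e^{-\lambda/2}F'(\lambda),\qquad
\mathrm E_\mu\|a\|^2-\mathrm E_\mu[1/u]=e^{-\lambda/2}\big(2F(\lambda)+\mathrm E_0[f^2uL(\lambda u)]\big). \tag{6}
$$
By (5), $F(\lambda)\ge F(0)$. If $f\neq0$, then $\mathrm E_0[f^2uL(\lambda u)]\to\infty$ as $\lambda\to\infty$. Since $\mathrm E_\mu[1/u]$ is the mean squared error of 2SLS, (3) and (6) prove the claim.

*The case $m\ge2$.* I show that (5) forces $d=0$. Suppose first that all $c_j\ne0$, and restrict to $\mu=\mu(\lambda)$. The coordinates
$$
\Delta_j=\mu_je^{-\|\mu\|^2/2}\,\mathrm E_0\big[d_j(X)e^{\langle\mu,X\rangle}\big]
$$
are entire and even in each $\mu_i$, hence entire in $\lambda$. By (5) and analytic continuation, the meromorphic functions $\Delta_j/(c_jb_j)$ coincide. They define a holomorphic extension of $\chi$ outside the common zeros of the $b_j$. By Lemma 2 and Riemann's extension theorem for sets of codimension two, $\chi$ is entire.

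Fix real $\lambda_2,\dots,\lambda_m\ge0$ and regard all functions as functions of $z=\lambda_1$. Let $G(z)=e^{z/2}b_1(z)$. By Cauchy–Schwarz,
$$
|\chi(z)G(z)|\le C|z|^{1/2}e^{(\operatorname{Re}\sqrt z)^2}=C|z|^{1/2}e^{(|z|+\operatorname{Re}z)/2}. \tag{7}
$$
By Lemma 2, $G$ is of exponential type and $G(z)\ge C^{-1}|z|^{-(\ell-2)/2}$ for real $z\le-1$. So $\chi$ is polynomially bounded on the negative axis. By (5), it is bounded on the positive axis.

I now use the following standard facts about entire functions $f$ of exponential type and their indicators $h_f(\varphi)=\limsup_{t\to\infty}t^{-1}\log|f(te^{i\varphi})|$ (Levin, 1964, Chapters I, III and V).

- An entire quotient of two such functions is of exponential type.
- For $0<\varphi<\pi/2$, we have $h_f(\pi-\varphi)+h_f(\pi+\varphi)\ge2h_f(\pi)\cos\varphi$.
- If $f\not\equiv0$ is real and polynomially bounded on the real axis, then $h_f(\varphi)=\varsigma|\sin\varphi|$ for some $\varsigma\ge0$, and $f$ is a polynomial if $\varsigma=0$. Such an $f$ has completely regular growth, so $h_{fG}=h_f+h_G$ for every $G\not\equiv0$ of exponential type.

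Since $h_G(\pi)\ge0$ and $G$ is real on the real axis, $h_G(\pi-\varphi)\ge0$ for $0<\varphi<\pi/2$. If $\chi\not\equiv0$, then (7) gives
$$
\varsigma\sin\varphi\le h_{\chi G}(\pi-\varphi)\le(1-\cos\varphi)/2 .
$$
Letting $\varphi\downarrow0$ shows that $\varsigma=0$. So $\chi$ is a polynomial that is bounded on the positive axis, and is therefore constant in $\lambda_1$. The same argument applies to each coordinate. Since $\Delta(0)=0$, we conclude that $\Delta(\mu(\lambda))=0$ for all $\lambda$.

Now take any $c\ne0$ and $\mu=g\,\mu(\lambda)\,O'$ with $g$ and $O$ orthogonal. Replacing $X$ by $XO$ replaces $c$ by $O'c$. Thus $\Delta(\mu)=0$ whenever $O'c$ has no zero coordinate, and by continuity for all $\mu$.

By equivariance, $\mathrm E_\mu[d]$ is fixed by every orthogonal map that fixes $\mu$, so it lies in the column space of $\mu$. Together with $\mu'\mathrm E_\mu[d]=0$, this gives $\mathrm E_\mu[d]=0$ for all $\mu$. Completeness of the Normal location family yields $d=0$. ∎

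With one regressor, bias can be reduced, and the proof gives a lower bound on the cost.

**Proposition 1 (Cost of bias reduction).** *Let $m=1$, and work in the normalized submodel above. Let $\delta$ be any estimator of $\beta$ with $\mathrm E_0\delta^2<\infty$. Let $\Delta(t)$ be the amount by which the slope in $\eta$ of its averaged bias, at $\eta=0$ and $\|\mu\|^2=t$, falls below that of 2SLS. Then at $\eta=0$ and $\|\mu\|^2=\lambda$,*
$$
\overline{\operatorname{MSE}}_\theta(\delta)-\operatorname{MSE}_\theta(\hat\beta^{\rm 2SLS})\ \ge\ \int_0^\lambda e^{-(\lambda-t)/2}\,\frac{\Delta(t)}t\,dt-\frac{e^{-\lambda/2}}{\ell-2}.
$$

*Proof.* The identities (6) do not use the bias constraint. The first gives $2F(\lambda)=2F(0)+\int_0^\lambda e^{t/2}\Delta(t)\,dt/t$. Since $L\ge1$,
$$
2F(0)+\mathrm E_0[f^2uL(\lambda u)]\ge\mathrm E_0[2f+f^2u]\ge-\mathrm E_0[1/u]=-1/(\ell-2).
$$
Combine this with (3) and the second identity in (6). ∎

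For example, removing a fraction $\phi$ of the 2SLS bias everywhere multiplies the averaged variance under exogeneity by at least $1+2\phi(\ell-2)/\lambda+o(1/\lambda)$ as $\lambda\to\infty$.

## 3 Optimality of First-Stage Shrinkage

Let $m=1$ and $s\ge1$. Write $\Sigma=\tau^2$, $u=\|X_z\|^2$, $w=\|X_r\|^2$ and $T=u+w$. Spiess (2017) estimates $\mu$ by $\hat\mu=X_z/h_p$, where $h_p=1+pw/u$, and regresses $Y$ on $X$ and the first-stage residual. The coefficient on $X$ is
$$
\hat\beta_p=a_p(X)'Y,\qquad a_p(X)=\begin{pmatrix}h_pX_z/u\\(1-h_p)X_r/w\end{pmatrix}.
$$
For $p>0$, its variance involves $\mathrm E[u^{-3}]$ and is finite exactly when $\ell\ge7$.

**Theorem 2 (Shrinkage stays on the frontier).** *If $\ell\ge7$ and $0<p\le(\ell-2)/s$, then $\hat\beta_p$ is unimprovable.*

*Proof.* The bias of $\hat\beta_p$ is $\eta B_p$, where $B_p=1-\mathrm E[h_p\mu'X_z/u]$. For $\tau=1$, Stein's lemma applied to $x/\|x\|^2$ and $x/\|x\|^4$ gives
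$$
B_p=(\ell-2-ps)\,\mathrm E[u^{-1}]+ps(\ell-4)\,\mathrm E[u^{-2}]>0 .
$$
By scaling, $B_p>0$ for all $\tau$.

Let $\delta$ have weakly smaller absolute bias and mean squared error everywhere, and apply Lemma 1 for all $\mu$ and all $\tau^2\le1/2$. At $\eta=0$, the estimator $\delta$ is unbiased for every $\beta$, so $\mathrm E_\mu[X'a(X)]=1$. The variable $X'a(X)$ is a function of $(u,w)$, and $(X_z,T)$ is complete. Hence $X'a(X)=1$. By equivariance, $a$ then has the same form as $a_p$, with $h_p$ replaced by $h_p+uf(u,w)$ for some function $f$.

The bias constraint with Lemma 1, and the mean squared error constraint with (3), now give
$$
\mathrm E_\mu[f\,\mu'X_z]\ge0,\qquad 0\ge\mathrm E_\mu\big[\|a\|^2-\|a_p\|^2\big]\ge\mathrm E_\mu\big[2f(1+pT/u)+f^2u\big].
$$
Put $\kappa=\|\mu\|^2/\tau^4$ and $\omega=1/(2\tau^2)$, and write
$$
\langle g\rangle_\omega=\iint g(u,w)\,e^{-\omega T}u^{\ell/2-1}w^{s/2-1}\,du\,dw .
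$$
For all $\kappa>0$ and $\omega\ge1$, the two constraints become
$$
\langle fuL'(\kappa u)\rangle_\omega\ge0,\qquad
\langle f^2uL(\kappa u)\rangle_\omega+2\langle f(1+pT/u)L(\kappa u)\rangle_\omega\le0. \tag{8}
$$
All integrals below that are linear in $f$ converge absolutely by Cauchy–Schwarz, because $\langle f^2u\rangle_1<\infty$ and $\ell\ge7$.

Define
$$
F(\kappa,\omega)=\big\langle f\,(L(\kappa u)-1)\big\rangle_\omega,\qquad
H(\kappa,\omega)=\Big\langle\frac fu\Big(L(\kappa u)-1-\frac{\kappa u}{2\ell}\Big)\Big\rangle_\omega .
$$
By the first part of (8), $F$ is non-negative and non-decreasing in $\kappa$. Comparing power series gives
$$
H(\kappa,\omega)=\frac\kappa4\int_0^1\!\!\int_0^1y^{\ell/2-1}F(\kappa xy,\omega)\,dx\,dy,
\qquad\text{so}\qquad 0\le H\le\frac{\kappa}{2\ell}F .
$$
Let $\varepsilon=2\ell/(p\kappa)$, so that $p\varepsilon H\le F$. Multiplication by $T$ corresponds to $-\partial_\omega$, so
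$$
\langle f(1+pT/u)L(\kappa u)\rangle_\omega=F-p\,\partial_\omega H+\langle f(1+T/\varepsilon+pT/u)\rangle_\omega .
$$
Integration by parts shows that
$$
\int_1^\infty(F-p\,\partial_\omega H)\,e^{-\varepsilon(\omega-1)}d\omega
=pH(\kappa,1)+\int_1^\infty(F-p\varepsilon H)\,e^{-\varepsilon(\omega-1)}d\omega\ge0 .
$$
Integrating the second part of (8) against the same weight therefore gives
$$
\Big\langle\frac{f^2uL(\kappa u)}{T+\varepsilon}\Big\rangle_1\le2\Big\langle|f|\Big(\frac{p\kappa}{2\ell}+\frac pu\Big)\Big\rangle_1 .
$$
The right side is $O(\kappa)$ as $\kappa\to\infty$. Unless $f=0$, the left side grows at least like $\kappa^2$. So $a=a_p$, and (3) forces $\delta=\hat\beta_p$. ∎

## 4 Joint Improvement with Several Regressors

Let $m\ge2$ and $s\ge m$. I measure the bias vector in the norm $\|b\|_\Sigma=(b'\Sigma b)^{1/2}$. This norm does not depend on how the regressors are scaled or combined, and it is the one that arises in the weak-instrument bias criterion of Stock and Yogo (2005).

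Let $T=X'X$, and let $1>r_1>\dots>r_m>0$ be the first-stage canonical correlations, so that the $r_i^2$ are the eigenvalues of $T^{-1}S$. For constants $q\ge1$ and $\varepsilon>0$, define
$$
\kappa=\varepsilon^{-1}(1-r_1^2)^{-q},\qquad \mathcal E=\{r_1\ge1/2,\ r_m\le\kappa^{-3}\}.
$$
With $\hat\beta^r=(X_r'X_r)^{-1}X_r'Y_r$, set
$$
\tilde\beta=\begin{cases}\hat\beta^r+\kappa\,T^{-1}S\,(\hat\beta^{\rm 2SLS}-\hat\beta^r)&\text{on }\mathcal E,\\ \hat\beta^{\rm 2SLS}&\text{otherwise.}\end{cases}
$$
This is the control-function estimator whose first stage is $\hat\mu=X_zS^{-1}T/\kappa$ on $\mathcal E$ and $\hat\mu=X_z$ elsewhere.

**Theorem 3 (Dominance in both bias and variance).** *Let $m\ge2$, $\ell\ge m+2$ and $s\ge m$. There are $q$ and $\varepsilon$, depending only on $(\ell,m,s)$, such that for every $\theta$,*
$$
\|\operatorname{Bias}_\theta(\tilde\beta)\|_\Sigma\le\|\operatorname{Bias}_\theta(\hat\beta^{\rm 2SLS})\|_\Sigma,\qquad
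\operatorname{Var}_\theta(\tilde\beta)\prec\operatorname{Var}_\theta(\hat\beta^{\rm 2SLS}).
$$
*The first inequality is strict whenever $\mu\eta\ne0$.*

Together with Theorem 1, this shows that for $s\ge m$ the 2SLS vector can be improved in both respects if and only if $m\ge2$. When one direction of the first stage nearly fails, a second direction still reveals how large $\|\mu\|$ can be, and the correction can be scaled accordingly. The event $\mathcal E$ is rare, and I do not claim that the gain is large enough to matter in applications.

Both estimators are equivariant under rotations of the instruments and invertible linear maps of the regressors. I therefore take $\Sigma=I$ and $\mu$ diagonal, with entries $\mu_j\ge0$. With $R=\operatorname{diag}(r)$ and random choices of signs, decompose
$$
X_z=QRA,\qquad X_r=Q_r(I-R^2)^{1/2}A,\qquad A=OT^{1/2},
$$
where $Q$ and $Q_r$ have orthonormal columns and $O\in O(m)$.

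At $\mu=0$, the variables $Q,Q_r,O,T,r$ are independent and the first three are uniform. The matrix $A$ has density proportional to $|\det A|^Ne^{-\|A\|^2/2}$, where $N=\ell+s-m$. The vector $r$ has density proportional to
$$
J(r)=\prod_ir_i^{\ell-m}(1-r_i^2)^{(s-m-1)/2}\prod_{i<j}(r_i^2-r_j^2)
$$
(Muirhead, 1982, Section 3.3). For general $\mu$, this joint law is tilted by $\exp\langle\mu,QRA\rangle$.

**Lemma 3 (Tilted frames).** *Let $Q$ be a matrix with $n$ rows and orthonormal columns, with density proportional to $e^{\langle F,Q\rangle}$ relative to the uniform law. Then for all vectors $v,y$,*
$$
\mathrm E(v'Qy)^2\ge\frac{\|v\|^2\|y\|^2}{2n(1+\|F\|^2)} .
$$

*Proof.* Take $v,y$ of unit length, put $x=Qy$, and let $w\perp v$ be a unit vector. Rotations in the $(v,w)$ plane preserve the uniform law. Differentiating the integral of $(v'x)(w'x)e^{\langle F,Q\rangle}$ along them gives
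$$
\mathrm E[(w'x)^2-(v'x)^2]\le\sqrt2\,\|F\|\,\mathrm E|v'x||w'x|\le\tfrac12\mathrm E(w'x)^2+\|F\|^2\,\mathrm E(v'x)^2 .
$$
So $\mathrm E(w'x)^2\le2(1+\|F\|^2)\mathrm E(v'x)^2$. Sum over an orthonormal basis containing $v$. ∎

Write $K^0=S^{-1}X_z'=A^{-1}R^{-1}Q'$ and $K^1=T^{-1}X_z'=A^{-1}RQ'$.

**Lemma 4 (Conditional bounds).** *There are $C_0,n_0\ge1$, depending only on $(\ell,m,s)$, such that with $P=C_0(1+\|\mu\|^2)^{n_0}$:*

1. $\mathrm E[\|A^{-1}\|^2\mid r]\le P$.
2. *For $K\in\{K^0,K^1\}$, $\ \|\mathrm E[K\mid r]\|\le P$ and $|(\mathrm E[K\mid r]\mu)_{jj}|\le P\mu_j^2$.*
3. *If $r_1\ge1/2$, then $(\mathrm E[K^1\mid r]\mu)_{jj}\ge\mu_j^2/P$.*
4. *For unit vectors $c$ and $v$, $\ \mathrm E[(c'K^0v)^2\mid r]\ge1/(r_m^2P)$.*

*Proof.* Let $\Gamma=RQ'\mu$, so that $\|\Gamma\|\le\|\mu\|$. Given $(Q,r)$, the matrix $A$ has density proportional to $|\det A|^Ne^{-\|A-\Gamma\|^2/2}$. Define
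$$
D(\Gamma)=\mathrm E|\det(\Gamma+G)|^N,
$$
where $G$ is a standard Normal $m\times m$ matrix. The function $D$ is smooth, with polynomially bounded derivatives, and invariant under left and right orthogonal maps. It is convex and even in each column, so $D(\Gamma)\ge D(0)>0$.

It follows that $\mathrm E[\|A\|^2\mid Q,r]$ is polynomially bounded in $\|\mu\|$. By Cramer's rule and $N\ge2$, so is $\mathrm E[\|A^{-1}\|^2\mid Q,r]$. This proves part 1.

Differentiating $D$ gives
$$
\mathrm E[(A^{-1})_{ji}\mid Q,r]=N^{-1}\,\partial\log D/\partial\Gamma_{ij}. \tag{9}
$$
Since $D$ is even in each row and each column, (9) vanishes when $r_i=0$ and when $\mu_j=0$. Its mixed derivative in $(r_i,\mu_j)$ is polynomially bounded. So its absolute value is at most $r_i\mu_j$ times a polynomial in $\|\mu\|$. The factor $r_i$ cancels $R^{-1}$ in $K^0$, and part 2 follows.

For part 3, first let $\Gamma=\operatorname{diag}(\gamma)$ with $\gamma_j\ge0$. Then $\nabla D$ is diagonal. With $M_j$ the $(j,j)$ cofactor of $\Gamma+G$,
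$$
\frac{\partial^2D}{\partial\gamma_j^2}=N(N-1)\,\mathrm E\big[|\det(\Gamma+G)|^{N-2}M_j^2\big]\ge N(N-1)\,\mathrm E|G_{11}|^{N-2}\,\mathrm E|M_j|^N\ge c_0>0 .
$$
The first inequality conditions on all entries but $G_{jj}$. The second is $D\ge D(0)$ in dimension $m-1$. Hence $\partial D/\partial\gamma_j\ge c_0\gamma_j$. For general $\Gamma$, the singular value decomposition and (9) then give
$$
\mathrm E[K^1\mid Q,r]\,\mu=\mathrm E[A^{-1}\mid Q,r]\,\Gamma\succeq\frac{c_0}{N\,D(\Gamma)}\Gamma'\Gamma .
$$
Here $(\Gamma'\Gamma)_{jj}\ge r_1^2Q_{j1}^2\mu_j^2$. Given $(A,r)$, Lemma 3 applies to $Q$ with $\|F\|\le\|\mu\|\|A\|$. With Jensen's inequality, it yields
$$
\mathrm E[Q_{j1}^2\mid r]\ge\big\{2\ell\,(1+\|\mu\|^2\,\mathrm E[\|A\|^2\mid r])\big\}^{-1}.
$$
This proves part 3.

For part 4, write $c'K^0v=v'Qy$ with $y=R^{-1}OT^{-1/2}c$. Then $\|y\|\ge|e_m'OT^{-1/2}c|/r_m$, where $e_m$ is the last coordinate vector. Apply Lemma 3 first to $Q$ given $(A,r)$, and then to $O$ given $(T,Q,r)$. Since $\|A\|^2=\operatorname{tr}T$ and $\|T^{-1/2}c\|\ge1/\|A\|$,
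$$
\mathrm E[(c'K^0v)^2\mid r]\ge\frac1{4\ell m\,r_m^2}\,\mathrm E\Big[\frac1{\|A\|^2(1+\|\mu\|^2\|A\|^2)^2}\,\Big|\,r\Big].
$$
Jensen's inequality in $\|A\|^2$ completes the proof. ∎

The next lemma shows that on $\mathcal E$ the statistic $\kappa$ outweighs these polynomial factors. This is the step that needs two regressors.

**Lemma 5 (Strength is revealed on $\mathcal E$).** *Let $w_a=\mathrm E[\mathbf 1_{\mathcal E}\kappa^a]$. For each $q\ge1$ there is $c_q>0$ such that, for all $\mu$ and all $\varepsilon\le(12q)^{-1/3}$,*
$$
w_{a+1}\ge c_q\,\varepsilon^{-1}(1+\|\mu\|^2)^q\,w_a,\qquad a=0,\dots,5 .
$$

*Proof.* We have $0<w_0\le\dots\le w_6\le\mathrm E[r_m^{-2}]<\infty$, where finiteness follows from part 4 of Lemma 4.

The density of $r$ is proportional to $J(r)\Phi(r)$, where $\Phi(r)$ is the mean of $\exp\langle\mu,QRA\rangle$ under the null law of $(Q,A)$. For $r_1\ge1/2$, Jensen's inequality gives
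$$
\Phi(r)=\mathrm E\big[e^{\|\Gamma\|^2/2}D(\Gamma)/D(0)\big]\ge e^{\|\mu\|^2/(8\ell)} .
$$
The function $\log\Phi$ is convex on $\mathbb R^m$, vanishes at $0$, and is invariant under permutations and sign changes. Writing $\partial_i=\partial/\partial r_i$, we therefore have $\partial_1\log\Phi\ge\partial_i\log\Phi\ge0$, and
$$
m\,\partial_1\log\Phi\ge\sum_ir_i\,\partial_i\log\Phi\ge\log\Phi\ge\|\mu\|^2/(8\ell). \tag{10}
$$

Reweight the law of $r$ by $\mathbf 1_{\mathcal E}\kappa^a/w_a$, and denote the resulting expectation by $\mathrm E^*$. Substitute $r_m=y\kappa^{-3}$ with $y\in(0,1]$, and condition on $y$ and $r_2,\dots,r_{m-1}$. Then $r_m\le1/12$ is a decreasing function of $r_1$, with $|dr_m/dr_1|\le6q\varepsilon^3\le1/2$. The variable $r_1$ ranges over an interval $(r_0,1)$ with $r_0\ge1/2$, and has density $g\propto\kappa^{a-3}J\Phi$.

Each factor $r_i^2-r_j^2$ of $J$ is non-decreasing along this path. The other factors of $\kappa^{a-3}J$ have logarithmic derivative at least $-C/(1-r_1)$, where $C$ depends only on $(q,\ell,m,s)$. The derivative of $\log\Phi$ along the path is at least $\frac12\partial_1\log\Phi$. By (10),
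$$
(\log g)'\ge\frac{\|\mu\|^2}{16\ell m}-\frac C{1-r_1}.
$$
Multiply by $(1-r_1)g$ and integrate by parts. The boundary term at $r_0$ is non-positive, and $(1-r_1)g\to0$ along a sequence $r_1\uparrow1$ because $g$ is integrable. After averaging over the conditioning variables,
$$
\|\mu\|^2\,\mathrm E^*[1-r_1]\le16\ell m(C+1).
$$
So $\mathrm E^*[1-r_1^2]\le C'/(1+\|\mu\|^2)$. By Jensen's inequality, $w_{a+1}/w_a=\mathrm E^*[\kappa]\ge\varepsilon^{-1}(\mathrm E^*[1-r_1^2])^{-q}$, which proves the claim. ∎

*Proof of Theorem 3.* Take $q=2n_0$ and $\varepsilon\le\min\{(12q)^{-1/3},\,c_q/(2C_0^2)\}$. By Lemma 5,
$$
w_{a+1}\ge2P^2w_a,\qquad a=0,\dots,5. \tag{11}
$$
Write $\tilde\beta=\tilde KY$ with $\tilde K=(\tilde K_z,\tilde K_r)$. Then $\tilde KX=I$, and on $\mathcal E$,
$$
\tilde K=A^{-1}\big(\kappa RQ',\ (I-\kappa R^2)(I-R^2)^{-1/2}Q_r'\big).
$$
In particular, on $\mathcal E$ we have $\tilde K_z=\kappa K^1$ and $\|\tilde K\|^2\le2\kappa^2\|A^{-1}\|^2/(1-r_1^2)\le\kappa^3\|A^{-1}\|^2$.

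By (1) and (2), the bias of $\tilde\beta$ is $(\nu B-\Delta)\eta$, where
$$
\Delta=\mathrm E[\mathbf 1_{\mathcal E}(\kappa K^1-K^0)]\,\mu .
$$
Changing the signs of the $j$th column of $X$ and the $j$th row of $X_z$ preserves $r$ and the law of $X$. Hence $\Delta$ is diagonal, like $B$. Lemma 4 and (11) give
$$
\Delta_{jj}\ge\mu_j^2(w_1/P-Pw_0)\ge\mu_j^2Pw_0,\qquad
\Delta_{jj}\le2P^2w_1\le w_6/P\le B_{jj}.
$$
The last step uses $B=\mathrm E[K^0K^{0\prime}]$ and $r_m^{-2}\ge\kappa^6$ on $\mathcal E$. Thus $0\le\nu B_{jj}-\Delta_{jj}\le\nu B_{jj}$, with strict inequality on the right if $\mu_j>0$. This proves the claims about bias.

For a unit vector $c$,
$$
\operatorname{Var}_\theta(c'\tilde\beta)=\sigma^2\,\mathrm E\|\tilde K'c\|^2+\operatorname{Var}(c'\tilde K_z\mu\eta),
$$
and the same formula holds for 2SLS with weights $(K^0,0)$. By Lemma 4 and (11), the first term is smaller for $\tilde\beta$ by at least $\sigma^2(w_6/P-Pw_3)>0$.

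For the second term, it suffices to replace $\mu\eta$ by a unit vector $v$. The second moment of $c'\tilde K_zv$ is below that of $c'K^0v$ by at least $w_6/P-Pw_3$. Their means $\tilde x$ and $x_0$ satisfy $|x_0|\le P$ and $|\tilde x-x_0|\le2Pw_1$, so $x_0^2-\tilde x^2\le4P^2w_1$. The variance therefore falls by at least
$$
w_6/P-Pw_3-4P^2w_1,
$$
which is positive by (11). ∎

## Conclusion

Although 2SLS can be dominated in bias alone and in mean squared error alone, for any single coefficient no estimator dominates it in both. Preferring another estimator therefore requires a judgment about how to weigh the two criteria, or about which parameter values matter. With one regressor, moderate first-stage shrinkage makes this trade without waste. Simultaneous improvement becomes possible when the biases of two or more coefficients are assessed together. How large such an improvement can be remains open.
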